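# The Approximation Threshold of Proportional Fairness in Lossy Tullock Games with Free Disposal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lossy Tullock games of Maljkovic, Nilsson and Geroliminis, a coordinator may look for a proportionally fair joint strategy. We determine how closely this can be done efficiently when there is one allocation category, the players face common linear or demand-dependent costs, and resources may be withheld. We attach an explicit constant $\rho\in(1,2]$ to the stage model. For polytopic strategy sets, a single concave program attains proportional fairness within a factor $\rho+\delta$ in polynomial time. Attaining $\rho-\delta$ is NP-hard and, when the strategy sets are private, requires exponential communication. Both lower bounds hold even if an exactly fair strategy is known to exist. Without costs, $\rho=2$, NP-hardness holds for two players, and the optimal guarantee comes from never letting the total participation exceed the fictitious one. We also show that exactly fair strategies need not exist, and that exact maximization of the product of profits has worst-case fairness factor $(1+o(1))\ln N$ for $N$ players.

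## I. Introduction

Companies that serve a common demand over several regions or time intervals lower each other's returns, and they leave part of the demand unserved when supply is scarce. Maljkovic, Nilsson and Geroliminis [1] model both effects by adding a fictitious participant to a Tullock contest at every stage. They consider three outcomes of such a market: the Nash equilibrium, the system optimum, and the proportionally fair (PF) strategy in the sense of [2].

The third outcome is the least understood. It is shown in [1, Prop. 2] that a PF strategy, if there is one, maximizes the product of the profits. The sufficient condition for existence in [1, Rem. 1] is that every profit be concave in the joint strategy. As we shall see, this fails as soon as two players can vary their allocations to a common Tullock stage. We therefore ask how much of the conclusion survives. We measure this by the usual multiplicative relaxation of proportional fairness, see [3].

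Proportional fairness is well understood for convex utility sets [4], and it can be unattainable for nonconvex ones [5]. Related fractional payoffs occur in wireless power control. There, logarithmic convexity helps on a single channel [6], while maximizing the product of rates over several channels is NP-hard [7]. They also occur in assortment optimization under mixed logit demand, which resists constant-factor approximation even with continuous decisions [8], [9]. In that setting one decision acts on all customer segments, so nothing can be withheld from a single stage. Recent sharp thresholds for congestion and Cournot games [10], [11] concern equilibria. We are not aware of an earlier approximation guarantee or lower bound for fair strategies in lossy contests.

For games with one allocation category, common costs and free disposal of resources, our contributions are as follows:

- We define a constant $\rho\in(1,2]$ from the stage model and give a concave program whose solutions are PF within the factor $\rho$.
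- We prove that $\rho$ is optimal for every such stage model with rational parameters. Over polytopic strategy sets, any smaller constant is NP-hard to attain and needs exponential communication, even in games that have a PF strategy. This is our main result.
- We give a three-player Blotto game in which no strategy is PF within $4/3-\delta$. We also show that exact maximizers of the product have worst-case fairness factor $(1+o(1))\ln N$.

Two further examples show that neither free disposal nor common costs can be dropped.

Several of our tools are borrowed. Passing from efforts to realized sales and capping the load is familiar in revenue management [12], [13]. In particular, [12] obtains a factor two in this way for loss systems. Our reductions adapt Feige's partition systems [14], also used in [15], and Nisan's approach to communication bounds for covering problems [16]. The new step is to couple these constructions with players of very different sizes, so that the gap is exactly $\rho$ and the positive instances are exactly fair.

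Section II introduces the model and the constant $\rho$. Section III gives the algorithm and Section IV the matching lower bounds. Section V treats Blotto games and the product maximizer, Section VI examines the assumptions, and Section VII concludes.

*Notation:* We write $a^+=\max\{a,0\}$ and $H_n=\sum_{j=1}^n 1/j$. Inequalities and functions act on vectors entrywise. For a vector $z$ indexed by $K$ stages, $\langle z\rangle=\frac1K\sum_k z_k$.

## II. Fair Strategies in Lossy Markets

Consider players $\mathcal I=\{1,\dots,N\}$ and $K$ stages. Player $i$ chooses $\mathbf x_i=(x_{i,k})_k\in\mathcal X_i\subseteq\mathbb R_+^K$. Let $\mathcal X=\prod_i\mathcal X_i$, and let $\Phi_k=\sum_i x_{i,k}$ be the total participation at stage $k$. The profits are

$$u_i(\mathbf x)=\sum_k x_{i,k}\,g_k(\Phi_k),\qquad g_k(s)=\frac{W_k}{s+\varepsilon_k}-\alpha_k s-\beta_k. \tag{1}$$

Here $W_k>0$ is the potential profit, $\varepsilon_k>0$ is the fictitious participation, and $\alpha_k,\beta_k\ge0$ describe the unit cost. These are the single-category profits of [1, Prop. 3] with nonnegative costs, and for $\alpha_k=0$ those of [1, Sec. V-B].

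We call $g_k$ the *margin* of stage $k$, and we call it *cost-free* if $\alpha_k=\beta_k=0$. Stages with $g_k(0)\le0$ never yield a profit, so we suppose that $g_k(0)>0$. The following assumption is in force until Section VI.

**Assumption 1 (Free disposal).** Each $\mathcal X_i$ is compact, convex and contains a nonzero vector. If $\mathbf x_i\in\mathcal X_i$ and $0\le\mathbf y_i\le\mathbf x_i$, then $\mathbf y_i\in\mathcal X_i$.

A game is *polytopic* if its parameters are rational and each $\mathcal X_i$ is the projection of a polytope given by rational inequalities.

### A. Solution concept

**Definition 1.** If all profits at $\bar{\mathbf x}\in\mathcal X$ are positive, its *fairness factor* and *Nash welfare* are

$$\Gamma(\bar{\mathbf x})=\max_{\mathbf x\in\mathcal X}\frac1N\sum_{i\in\mathcal I}\frac{u_i(\mathbf x)}{u_i(\bar{\mathbf x})},\qquad \mathrm{NW}(\bar{\mathbf x})=\Big(\prod_{i\in\mathcal I}u_i(\bar{\mathbf x})\Big)^{1/N}.$$

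Otherwise, we set $\Gamma(\bar{\mathbf x})=\infty$ and $\mathrm{NW}(\bar{\mathbf x})=0$. The strategy is *PF* if $\Gamma(\bar{\mathbf x})=1$.

The last condition is that of [1, Def. 3]. The inequality of arithmetic and geometric means gives

$$\max_{\mathbf x\in\mathcal X}\mathrm{NW}(\mathbf x)\le\Gamma(\bar{\mathbf x})\,\mathrm{NW}(\bar{\mathbf x}). \tag{2}$$

We prove the algorithmic guarantee for $\Gamma$ and the computational lower bounds for $\mathrm{NW}$. By (2), each then applies to both measures.

For $j\ne i$, the Hessian of $u_i$ in the variables $(x_{i,k},x_{j,k})$ has determinant $-g_k'(\Phi_k)^2<0$. Hence $u_i$ is not jointly concave if player $i$ shares access to a stage with another player.

### B. The threshold of a stage

A stage has two competing uses. A player with few resources values a high margin, which is at most $g(0)$. A player with ample resources values a high total profit $sg(s)$. The following constant describes the best compromise.

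**Definition 2.** For a margin $g$, let

$$M=\sup_{s\ge0}s\,g(s),\qquad c=\frac{M}{g(0)},\qquad \rho(g)=\frac{g(0)}{g(c)}.$$

We call $c$ the *cap* and $\rho(g)$ the *threshold* of the stage.

At load $c$, both the margin and the total profit equal a fraction $1/\rho(g)$ of their suprema. To describe the whole trade-off, let $s(\pi)$ be the unique load with $g(s(\pi))=\pi g(0)$, for $\pi\in(0,1]$. The total profit at this load, divided by $M$, is

$$h(\pi)=\pi s(\pi)/c.$$

**Lemma 1.** The function $h$ is concave, and $1<\rho(g)\le2$. Moreover, there is $\tau\in(0,1)$ such that

$$\tau\,\frac{g(s)^+}{g(0)}+(1-\tau)\,\frac{s\,g(s)^+}{M}\le\frac1{\rho(g)}\qquad\text{for all }s\ge0. \tag{3}$$

*Proof.* The derivative of $sg(s)$ with respect to the value $g(s)$ is $s+g(s)/g'(s)$. The derivative of this expression in $s$ is $2-gg''/(g')^2$. It is nonnegative because

$$g\,g''\le\frac{2W^2}{(s+\varepsilon)^4}\le2(g')^2.$$

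Since $s(\pi)$ is decreasing, $h$ is concave.

Extend $h$ continuously to $[0,1]$. Then $h(1)=0$, and $h$ attains its maximum $1$ at some $\pi_0<1$. Hence $h(\pi^*)=\pi^*$ for some $\pi^*\in(\pi_0,1)$. This means $s(\pi^*)=c$, so $\rho(g)=1/\pi^*>1$. By concavity,

$$\pi^*=h(\pi^*)\ge\frac{1-\pi^*}{1-\pi_0}\ge1-\pi^*,$$

so $\rho(g)\le2$.

Finally, $h'(\pi^*)<0$ because $h(\pi^*)<h(\pi_0)$. With $\tau=-h'(\pi^*)/(1-h'(\pi^*))$, the tangent at $\pi^*$ gives $\tau\pi+(1-\tau)h(\pi)\le\pi^*$. This is (3) when $g(s)>0$, and otherwise (3) is trivial. ∎

For a cost-free stage, $h(\pi)=1-\pi$, $c=\varepsilon$, $\rho(g)=2$ and $\tau=1/2$. More generally, if $\alpha=0$ and $\theta=\beta\varepsilon/W$, then $M=W(1-\sqrt\theta)^2$ and

$$c=\varepsilon\,\frac{1-\sqrt\theta}{1+\sqrt\theta},\qquad \rho(g)=\frac{2+2\sqrt\theta}{1+2\sqrt\theta}.$$

Thus the threshold falls from $2$ to $4/3$ as the unit cost rises towards $W/\varepsilon$.

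## III. Computing Approximately Fair Strategies

We limit every stage to its cap $c_k$ and credit each player with the margin at that cap. Let

$$\mathcal Y=\{\mathbf x\in\mathcal X:\Phi_k\le c_k\text{ for all }k\},\qquad v_i(\mathbf x)=\sum_k g_k(c_k)\,x_{i,k}.$$

The functions $v_i$ are linear, so the following program is concave:

$$\max_{\mathbf x\in\mathcal Y}\ \sum_{i\in\mathcal I}\ln v_i(\mathbf x). \tag{4}$$

For cost-free stages, the added constraints are simply $\Phi_k\le\varepsilon_k$.

**Theorem 1.** Consider a game (1) satisfying Assumption 1, and let $\rho=\max_k\rho(g_k)$. Every solution $\bar{\mathbf x}$ of (4) has $\Gamma(\bar{\mathbf x})\le\rho$. If the game is polytopic and $\delta\in(0,1)$, a strategy with $\Gamma\le\rho+\delta$ can be computed in time polynomial in the input length and $\ln(1/\delta)$.

*Proof.* By Assumption 1, some point of $\mathcal Y$ makes all $v_i$ positive, so (4) has a solution with finite value. Its first-order condition is

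$$\sum_i\frac{v_i(\mathbf y)}{v_i(\bar{\mathbf x})}\le N\qquad\text{for all }\mathbf y\in\mathcal Y. \tag{5}$$

Since the margins are decreasing, $u_i\ge v_i$ on $\mathcal Y$.

Given any $\mathbf x\in\mathcal X$ with loads $\Phi_k$, define

$$y_{i,k}=x_{i,k}\,\frac{g_k(\Phi_k)^+}{g_k(0)}.$$

Then $0\le\mathbf y\le\mathbf x$ and $\sum_iy_{i,k}\le M_k/g_k(0)=c_k$, so $\mathbf y\in\mathcal Y$. Also,

$$\rho\,v_i(\mathbf y)\ge\sum_kx_{i,k}\,g_k(\Phi_k)^+\ge u_i(\mathbf x).$$

Therefore $u_i(\mathbf x)/u_i(\bar{\mathbf x})\le\rho\,v_i(\mathbf y)/v_i(\bar{\mathbf x})$, and (5) gives $\Gamma(\bar{\mathbf x})\le\rho$.

For the computational claim, note that each $c_k$ is algebraic of degree at most three. In polynomial time we can round it up to a rational $\hat c_k$ with $g_k(\hat c_k)\ge g_k(0)/(\rho+\delta/2)$. With these caps, the argument above gives the factor $\rho+\delta/2$.

By (5), we may add the linear constraints $v_i\ge\frac1N\max_{\mathcal Y}v_i$, which make the objective Lipschitz. The ellipsoid method [17] then finds a feasible $\hat{\mathbf x}$ whose value is within $\zeta=\delta^2/72$ of the optimum. The ratios $t_i=v_i(\hat{\mathbf x})/v_i(\bar{\mathbf x})$ satisfy $\sum_i(t_i-1-\ln t_i)\le\zeta$ by (5). Each term is nonnegative, and is at least $(1-t_i)^2/2$ if $t_i\le1$. Hence $t_i\ge1-\delta/6$ for all $i$, and

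$$\Gamma(\hat{\mathbf x})\le\frac{\rho+\delta/2}{1-\delta/6}\le\rho+\delta.\qquad∎$$

**Remark 1.** The ellipsoid method accesses $\mathcal X_i$ only through separation queries, which player $i$ can answer locally. Suppose that the stage parameters and the vertices of the sets have encoding length polynomial in $K$. Then the factor $\rho+\delta$ is reached with polynomially many exchanged bits, however many vertices there are.

## IV. Lower Bounds

Program (4) makes the same compromise at every stage. A coordinator could hope to do better by reserving some stages for small players and handing the others to large ones. We now show that such a division can be exactly fair and yet intractable to find.

Throughout this section, fix a margin $g$ with rational parameters, let $\rho=\rho(g)$, and fix $\delta\in(0,\rho-1)$. All stages have margin $g$. By a change of the monetary unit, we may take $g(0)=1$.

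### A. A market with small and large players

Choose $\sigma\in(0,1/2)$ such that

$$(1-\sigma)^2>(\rho-\delta)(1/\rho+2\sigma). \tag{6}$$

Then choose rational constants $t,L,q,\eta$ in the following order.

1. Choose $t\in(0,1)$ with $|t-\tau|\le\sigma$. If $g$ is cost-free, take $t=1/2$.
2. Choose $L>0$ such that $sg(s)$ is nondecreasing on $[0,L]$ and $M_L:=Lg(L)\ge(1-\sigma)M$. This is possible because $sg(s)$ is concave. Let $m_1>0$ and $m_2$ be the minimum and maximum of $|g'|$ on $[0,L+1]$.
3. Choose $q=1/Q\le\sigma$, with $Q$ an integer, such that
$$\Lambda:=\frac{t(1-q)}{(1-t)q}\ge\max\Big\{1,\frac{2}{m_1M_L}\Big\}.$$
4. Choose $\eta\in(0,1]$ with $g(\eta)\ge1-\sigma$ and $2\Lambda m_2\eta\le1$.

The market has $n_1=tN$ small players and $n_2=(1-t)N$ large players, where $N$ is any number for which these are positive integers. None of the constants above depends on $N$ or $K$.

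Each large player has the strategy set $[0,L/n_2]^K$. A *plan* is a vector in $[0,1]^K$ with average $q$. Each small player $i$ has a nonempty finite set of plans. Let $\mathcal Z_i$ consist of all nonnegative vectors that lie below a convex combination of these plans. The strategy set of this player is $(\eta/n_1)\mathcal Z_i$. Assumption 1 holds for all players.

**Definition 3.** The market is *aligned* if all small players have a common plan in $\{0,1\}^K$. It is *scattered* if, whenever each small player selects a plan, the mean $z$ of the selected plans satisfies $\langle(z-q)^2\rangle\le q^4$.

**Lemma 2 (Gap).** Let $C=(Kq\eta/n_1)^t(KM/n_2)^{1-t}$.

(a) An aligned market has a PF strategy $\bar{\mathbf x}$ with $\mathrm{NW}(\bar{\mathbf x})\ge C(1-\sigma)^2$.

(b) In a scattered market, every strategy has $\mathrm{NW}\le C(1/\rho+2\sigma)$.

*Proof.* For a strategy $\mathbf x$, write the loads as $\Phi=\eta z+y$, where $\eta z$ comes from the small players and $y$ from the large ones. Then $z\in[0,1]^K$, $\langle z\rangle\le q$ and $y\in[0,L]^K$.

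(a) Let the common plan be the indicator of a set $S$ of $qK$ stages. In $\bar{\mathbf x}$, every small player puts $\eta/n_1$ on each stage in $S$, and every large player puts $L/n_2$ on each stage outside $S$. A small player earns $Kq\eta\,g(\eta)/n_1$, and a large player earns $K(1-q)M_L/n_2$. This gives the bound on $\mathrm{NW}(\bar{\mathbf x})$.

For any $\mathbf x\in\mathcal X$, we have

$$\frac1N\sum_i\frac{u_i(\mathbf x)}{u_i(\bar{\mathbf x})}=\frac{1-t}{1-q}\Big\langle\Lambda z\,\frac{g(\Phi)}{g(\eta)}+\frac{y\,g(\Phi)}{M_L}\Big\rangle. \tag{7}$$

We claim that at every stage, with the stage index omitted,

$$\Lambda z\Big(\frac{g(\Phi)}{g(\eta)}-1\Big)+\frac{y\,g(\Phi)}{M_L}\le1-z. \tag{8}$$

Let $\xi=\min\{1,y/M_L\}$. Since $yg(\Phi)\le yg(y)\le\min\{M_L,y\}$, the second term in (8) is at most $\xi$.

For the first term, use $g(\Phi)-g(\eta z)\le-m_1y$ and $g(\eta z)-g(\eta)\le m_2\eta(1-z)$. As $1/2\le g(\eta)\le1$, this term is at most

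$$\Lambda z\big(2m_2\eta(1-z)-m_1y\big)\le z(1-z)-2z\xi.$$

The left side of (8) is thus at most $z(1-z)+\xi(1-2z)$. This expression is affine in $\xi$. It equals $z(1-z)$ at $\xi=0$ and $1-z-z^2$ at $\xi=1$. Both values are at most $1-z$, which proves (8).

By (8), $\Lambda\ge1$ and $\langle z\rangle\le q$, the right side of (7) is at most

$$\frac{1-t}{1-q}\big(1+(\Lambda-1)q\big)=1.$$

Hence $\bar{\mathbf x}$ is PF.

(b) If $z$ is a mean of selected plans, the Cauchy–Schwarz inequality gives $\langle(z-q)^+\rangle\le q^2$. The left side is convex and nondecreasing in $z$, so this bound holds for every feasible strategy.

Take a strategy with positive profits, and put

$$P_1=\frac{\langle z\,g(\Phi)\rangle}{q},\qquad P_2=\frac{\langle y\,g(\Phi)\rangle}{M}.$$

Both numbers lie in $(0,1]$. The inequality of arithmetic and geometric means, applied within each group and then between the groups, gives

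$$\mathrm{NW}(\mathbf x)\le C\,P_1^tP_2^{1-t}\le C\big(tP_1+(1-t)P_2\big).$$

Since $z\le q+(z-q)^+$, $g\le1$ and $y\le\Phi$, we have

$$P_1\le\langle g(\Phi)^+\rangle+q,\qquad P_2\le\langle\Phi\,g(\Phi)^+\rangle/M.$$

Averaging (3) over the stages yields $\tau P_1+(1-\tau)P_2\le1/\rho+q$. Replacing $\tau$ by $t$ changes the left side by at most $\sigma$. As $q\le\sigma$, the claim follows. ∎

By (6), a $(\rho-\delta)$-approximation of the Nash welfare in an aligned market has $\mathrm{NW}>C(1/\rho+2\sigma)$. It therefore certifies that the market is not scattered. It remains to show that the two cases are hard to tell apart.

### B. Centralized computation

A *Label Cover* instance consists of a biregular bipartite graph $(A,B,E)$, finite alphabets $\Sigma_A,\Sigma_B$, and a map $f_e:\Sigma_A\to\Sigma_B$ for each edge. A labeling $\lambda$ of the vertices satisfies the edge $e=(a,b)$ if $f_e(\lambda_a)=\lambda_b$.

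We use the following consequence of the PCP and parallel repetition theorems [18], [19], see also [14]. For every $\gamma>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\gamma$ of them.

**Theorem 2.** For the fixed $g$ and $\delta$ there is a number $N$, equal to $2$ if $g$ is cost-free, for which the following task is NP-hard. The input is a polytopic $N$-player game that satisfies Assumption 1, has margin $g$ at every stage, and is promised to have a PF strategy. The output is a strategy whose Nash welfare is within a factor $\rho-\delta$ of the maximum. In particular, finding a strategy with $\Gamma\le\rho-\delta$ in such a game is NP-hard.

*Proof.* Let $N$ be the denominator of $t$, and take a Label Cover instance with $\gamma=q^4$. The stages are the pairs $(b,\omega)$ with $b\in B$ and $\omega\in\{1,\dots,Q\}^{\Sigma_B}$. Their number is linear in $|B|$.

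For a labeling $\lambda$ of $A$, let $p_{b,j}$ be the fraction of edges $e=(a,b)$ at $b$ with $f_e(\lambda_a)=j$. Define

$$z^\lambda_{b,\omega}=\sum_{j\in\Sigma_B}p_{b,j}\,\mathbf 1[\omega_j=1].$$

This vector lies in $[0,1]^K$ and has average $q$. Give all these plans to every small player.

The resulting game is polytopic and has polynomial size. Indeed, let $d$ be the degree on the side $B$. Then $\mathcal Z_i$ consists of the vectors $z$ for which there are probability vectors $\mu_a$ on $\Sigma_A$, $a\in A$, with

$$0\le z_{b,\omega}\le\frac1d\sum_{e=(a,b)}\ \sum_{l\in\Sigma_A}\mu_{a,l}\,\mathbf 1[\omega_{f_e(l)}=1].$$

If a labeling $\lambda$ satisfies all edges, then $z^\lambda_{b,\omega}=\mathbf 1[\omega_{\lambda_b}=1]$, and the market is aligned.

Suppose instead that no labeling satisfies more than a fraction $\gamma$ of the edges. For uniform $\omega$, the indicators $\mathbf 1[\omega_j=1]$ are independent. Hence, for every $\lambda$,

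$$\langle(z^\lambda-q)^2\rangle=\frac{q(1-q)}{|B|}\sum_b\sum_jp_{b,j}^2\le\frac1{|B|}\sum_b\max_jp_{b,j}\le\gamma.$$

The last step holds because labeling each $b$ by a maximizing $j$ satisfies exactly that fraction of the edges. By convexity, the same bound holds for a mean of plans, so the market is scattered.

Given an algorithm for the task, run it on this game, stopping it if it exceeds its time bound. Accept if the output is feasible and its Nash welfare exceeds a rational threshold strictly between $C(1/\rho+2\sigma)$ and $C(1-\sigma)^2/(\rho-\delta)$. Since $C/K$ is constant, the threshold can be a fixed multiple of $K$. By Lemma 2, this decides the Label Cover instance. The last assertion follows from (2). ∎

### C. Distributed computation

The equilibrium algorithm of [1] lets the players keep their constraints private. In that setting, the threshold holds without any complexity assumption.

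Suppose that $g$ is public and each player knows only her own strategy set. A *protocol* lets the players broadcast bits, with unlimited local computation and shared randomness. It ends with a publicly known joint strategy.

We use the following result of [20]. Suppose that $n$ parties hold subsets of $\{1,\dots,D\}$ that are either pairwise disjoint or have an element common to all. Every broadcast protocol that distinguishes the two cases with probability at least $2/3$ uses $\Omega(D/n^2)$ bits.

**Theorem 3.** For the fixed $g$ and $\delta$ there are $N$ and $\kappa>0$ such that the following holds for infinitely many $K$. Consider the $N$-player, $K$-stage polytopic games that satisfy Assumption 1, have margin $g$ at every stage, and have a PF strategy. Any protocol that, in each such game, approximates the maximum Nash welfare within $\rho-\delta$ with probability at least $2/3$ uses at least $e^{\kappa K}$ bits in the worst case. The same holds for attaining $\Gamma\le\rho-\delta$.

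*Proof.* Fix $N$ such that $n_1=tN$ is an integer with $n_1\ge2/q^3$. Let $K=Q\ell$, and index the stages by $\{1,\dots,\ell\}\times\{1,\dots,Q\}$. A word $w\in\{1,\dots,Q\}^\ell$ defines a plan $z^w$, the indicator of $\{(r,w_r):1\le r\le\ell\}$.

By Hoeffding's inequality, at most a fraction $e^{-q^6\ell/2}$ of all words agree with a given word in more than $(q+q^3/2)\ell$ positions. A greedy choice therefore yields at least $e^{q^6\ell/2}$ words, any two of which satisfy

$$\langle z^wz^{w'}\rangle\le q^2+q^4/2.$$

Reserve one word for each small player, and identify the remaining words with $\{1,\dots,D\}$. Given an instance of the disjointness problem with $n_1$ parties, let each small player have the plans of her reserved word and of the words in her subset.

If the subsets have a common element, the market is aligned. If they are pairwise disjoint, any selected plans are distinct, and their mean satisfies

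$$\langle(z-q)^2\rangle=\langle z^2\rangle-q^2\le q/n_1+q^4/2\le q^4.$$

The market is then scattered.

The parties simulate the protocol, including the large players, and stop it if it exceeds its bit bound. Each then sends one bit to confirm that her part of the output is feasible. By Lemma 2 and (6), the Nash welfare of the output decides the instance with probability at least $2/3$. Thus the protocol uses $\Omega(D/n_1^2)-n_1=e^{\Omega(K)}$ bits. The claim for $\Gamma$ follows from (2). ∎

The strategy sets in this proof have scaled 0/1 vertices, so Remark 1 applies to them. For these games, the communication cost changes from polynomial to exponential as the factor passes below $\rho$.

## V. Connection to Blotto Games and Product Maximization

We now disregard computation and ask two questions: whether PF strategies exist, and whether maximizing the product is a good substitute when they do not. Our examples are *Blotto games with withholding*, in which

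$$\mathcal X_i=\Big\{\mathbf x_i\ge0:\sum_kx_{i,k}\le R_i\Big\}.$$

These are the Blotto games of [1, Sec. V-B] with one extra battlefield of zero value and zero cost.

### A. Nonexistence of fair strategies

**Proposition 1.** For every $\delta>0$ there is a cost-free Blotto game with withholding, with three players and two stages, in which every strategy has $\Gamma>4/3-\delta$.

*Proof.* For a small $\eta>0$, let $W_1=\varepsilon_1=1$, $W_2=\eta/2$ and $\varepsilon_2=\eta$. Let $R_1=1/\eta$ and $R_2=R_3=\eta^2$. A strategy whose margin at stage 1 is $\pi$ satisfies

$$u_1\le1-\pi+\eta/2,\qquad u_2,u_3\le\eta^2\max\{\pi,1/2\}.$$

If $\pi\le1/2$, compare it with the strategy in which player 1 abstains and the others put everything on stage 1. This gives $\Gamma\ge4/(3(1+2\eta^2))$.

If $\pi\ge1/2$, compare it with the strategy in which player 1 puts everything on stage 1 and the others put everything on stage 2. This gives

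$$\Gamma\ge\frac1{3(1+2\eta)}\Big(\frac1{1-\pi+\eta/2}+\frac1\pi\Big)\ge\frac{4}{3(1+2\eta)(1+\eta/2)}.$$

Both bounds tend to $4/3$ as $\eta\to0$. ∎

### B. Fairness of the product maximizer

The set of attainable profits need not be convex, but it has the following weaker property.

**Lemma 3.** In a game (1) satisfying Assumption 1, let $\mathbf x,\mathbf x'\in\mathcal X$ and $t\in[0,1]$. There is $\mathbf y\in\mathcal X$ with

$$u_i(\mathbf y)\ge\max\{(1-t)u_i(\mathbf x),\ t\,u_i(\mathbf x')\}\qquad\text{for all }i.$$

*Proof.* Emptying a stage with nonpositive margin lowers no profit. We may therefore assume that the relative margins $\pi_k=g_k(\Phi_k)/g_k(0)$ of $\mathbf x$, and likewise $\pi'_k$ of $\mathbf x'$, are positive. Put $\hat\pi_k=(1-t)\pi_k+t\pi_k'$.

If the first term attains the maximum for player $i$, set $y_{i,k}=x_{i,k}(1-t)\pi_k/\hat\pi_k$. Otherwise, set $y_{i,k}=x'_{i,k}\,t\pi'_k/\hat\pi_k$. Free disposal makes $\mathbf y$ feasible. By Lemma 1,

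$$\hat\pi_k\sum_iy_{i,k}\le c_k\big((1-t)h_k(\pi_k)+t\,h_k(\pi_k')\big)\le c_kh_k(\hat\pi_k)=\hat\pi_k\,s_k(\hat\pi_k).$$

Hence the margin of stage $k$ under $\mathbf y$ is at least $\hat\pi_kg_k(0)$, which gives the claim. ∎

**Theorem 4.** In a game (1) satisfying Assumption 1, every maximizer of the Nash welfare has $\Gamma\le\ln N+e$. Conversely, for every $N\ge4$ there is a cost-free $N$-player Blotto game with withholding in which every maximizer has $\Gamma>\ln N-\ln\ln N-2$.

*Proof.* *Upper bound.* Let $\bar{\mathbf x}$ be a maximizer and let $\mathbf x\in\mathcal X$. Order the ratios $r_i=u_i(\mathbf x)^+/u_i(\bar{\mathbf x})$ so that $r_1\ge\dots\ge r_N$. Lemma 3 and optimality give $\prod_i\max\{1-t,\,tr_i\}\le1$ for all $t\in[0,1]$.

Define $a_j=j^j/(j-1)^{j-1}$, with $0^0=1$, and $b_i=a_{N+1-i}/a_i$. Taking $t=m/N$, we obtain

$$\prod_{i\le m}r_i\le\frac{N^N}{m^m(N-m)^{N-m}}=\prod_{i\le m}b_i\qquad(1\le m\le N).$$

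We now use the classical majorization argument. Over the indices with $r_i>0$, all partial sums of $\ln(r_i/b_i)$ are nonpositive. Since the $r_i$ are nonincreasing, summation by parts gives $\sum r_i\ln(r_i/b_i)\le0$. As $r_i-b_i\le r_i\ln(r_i/b_i)$, it follows that $\sum_ir_i\le\sum_ib_i$.

Finally, $a_1=1$ and $e(j-1)\le a_j\le ej$, so

$$\frac1N\sum_ib_i\le e+\frac1N\sum_{j=1}^{N-1}\frac{N-j}{j}=H_N+e-1\le\ln N+e.$$

*Lower bound.* Let $d=\lceil N/\ln N\rceil$ and $n=N-d\ge1$, and let $\eta\in(0,1)$. There are $n$ large players with budget $1/\eta$, and small players $j=1,\dots,d$ with budgets $R_j=\eta^{2j}$. Stage $0$ has $W_0=\varepsilon_0=1$. For $j=1,\dots,d$, stage $j$ has

$$\varepsilon_j=\eta^{2j-1},\qquad W_j=o_j\varepsilon_j,\qquad o_j=\frac{j}{n+j}.$$

Consider a strategy with positive profits and margin $\pi$ at stage $0$. The large players together earn at most $1-\pi+d\eta$. Small player $j$ faces a margin of at most $o_j$ on stages $1,\dots,j$, and each later stage is worth at most $\eta R_j$. Hence

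$$u_j\le R_j\big(\max\{\pi,o_j\}+d\eta\big). \tag{9}$$

The product of all profits, divided by $n^{-n}\prod_jo_jR_j$, is therefore at most

$$F_\eta(\pi)=(1-\pi+d\eta)^n\prod_{j=1}^d\frac{\max\{\pi,o_j\}+d\eta}{o_j}.$$

As $\eta\to0$, this converges uniformly on $[0,1]$ to the continuous function

$$F(\pi)=\binom{n+m}{m}\pi^m(1-\pi)^n,\qquad m=|\{j:o_j<\pi\}|.$$

This is a binomial probability, and it is strictly below $1$ for every $\pi>0$.

On the other hand, let the large players put everything on stage $0$, and let small player $j$ put everything on stage $j$. The normalized product of this strategy tends to $1$. Consequently, $\pi\to0$ as $\eta\to0$, uniformly over all maximizers.

Now compare a maximizer with the strategy in which the large players abstain and the small players put everything on stage $0$. There, player $j$ earns at least $R_j/(1+d\eta^2)$. By (9), the fairness factors of the maximizers have lower limit at least

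$$\frac1N\sum_{j=1}^d\frac1{o_j}=H_d-\frac dN(H_d-1)\ge\ln d-\frac dN\ln N>\ln N-\ln\ln N-2.$$

A sufficiently small $\eta$ completes the proof. ∎

For large $N$, solving the nonconvex product problem exactly can therefore be much less fair than solving the concave program (4).

## VI. Role of the Assumptions

The constant factor in Theorem 1 relies on free disposal and on the players facing the same costs. The general model of [1] requires neither.

**Proposition 2.**

(a) Without free disposal, $\inf_{\mathbf x}\Gamma(\mathbf x)$ is unbounded over cost-free games with three players, two stages and compact convex strategy sets.

(b) With free disposal but player-specific linear costs, approximating the maximum Nash welfare within any constant factor is NP-hard.

*Proof.* In both parts, all stages have $W_k=\varepsilon_k=1$.

(a) Player 1 must split exactly $2L$ units between the two stages. Players 2 and 3 must put one unit on stages 1 and 2, respectively. One of them earns at most $1/(L+2)$, but would earn $1/2$ if player 1 used only the other stage. Hence $\Gamma\ge(L+2)/6$.

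(b) It is NP-complete to decide whether a ground set can be two-colored so that none of $D$ given subsets, each of size at most three, is monochromatic [21]. Create one stage per element and two players per subset. Both may put up to one unit on each stage of their subset and nothing elsewhere. The first has no cost, and the second has unit cost $1/(1+\eta)$, where $\eta\in(0,1)$.

Suppose that a valid coloring exists. Let each cost-free player put one unit on a red stage, and each other player put $\eta/(2D)$ on a blue stage. They earn at least $1/(2D)$ and $\eta^2/(12D)$, respectively. The product of profits is at least $(24D^2)^{-D}\eta^{2D}$.

Suppose that no valid coloring exists, and take a strategy with positive profits. A player with costs gains only on stages with load below $\eta$, and earns at most $3\eta^2$. These stages thus meet every subset, so they must contain a whole subset. The cost-free player of that subset earns at most $3\eta$, and the other cost-free players earn at most $3$. The product is at most $9^D\eta^{2D+1}$.

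The optimal Nash welfare in the two cases differs by a factor greater than $\eta^{-1/(2D)}/(15D)$. For any positive integer $F$, the choice $\eta=(15DF)^{-2D}$ makes the gap exceed $F$ and has polynomial encoding length. ∎

## VII. Conclusion

For single-category lossy Tullock games with common costs and free disposal, the best efficiently attainable factor of proportional fairness over polytopic strategy sets is $g(0)/g(c)$. This holds for running time unless P = NP, and unconditionally for communication. The factor is reached by capping each stage and solving one concave program. Exact maximization of the product is intractable and can be logarithmically unfair.

Two questions remain open. First, if computation is ignored, the smallest fairness factor that can always be attained in cost-free games lies between $4/3$ and $2$, and we have not determined it. Second, our computational lower bounds use general polytopes, so a better factor may be computable when the players face only budget constraints.

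## References

[1] M. Maljkovic, G. Nilsson, and N. Geroliminis, "Resource-splitting games with Tullock-based lossy contests," arXiv:2507.13853, 2025.

[2] F. Kelly, A. Maulloo, and D. Tan, "Rate control for communication networks: Shadow prices, proportional fairness and stability," *J. Oper. Res. Soc.*, vol. 49, 1998.

[3] S. Banerjee, V. Gkatzelis, S. Hossain, B. Jin, E. Micha, and N. Shah, "Proportionally fair online allocation of public goods with predictions," arXiv:2209.15305, 2022.

[4] D. Bertsimas, V. Farias, and N. Trichakis, "The price of fairness," *Oper. Res.*, vol. 59, 2011.

[5] G. Nicosia, A. Pacifici, and U. Pferschy, "Price of fairness for allocating a bounded resource," *Eur. J. Oper. Res.*, vol. 257, 2017.

[6] H. Boche and M. Schubert, "Nash bargaining and proportional fairness for wireless systems," *IEEE/ACM Trans. Netw.*, vol. 17, 2009.

[7] Z.-Q. Luo and S. Zhang, "Dynamic spectrum management: Complexity and duality," *IEEE J. Sel. Topics Signal Process.*, vol. 2, 2008.

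[8] A. Désir, V. Goyal, and J. Zhang, "Capacitated assortment optimization: Hardness and approximation," *Oper. Res.*, vol. 70, 2022.

[9] G. Berbeglia, A. Flores, and G. Gallego, "The refined assortment optimization problem," arXiv:2102.03043, 2021.

[10] T. Harks, "Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games," arXiv:2607.17684, 2026.

[11] M. Hajiaghayi and M. Mahdavi, "Sharp complexity thresholds for network Cournot competition," arXiv:2611.24931, 2026.

[12] R. Levi and A. Radovanović, "Provably near-optimal LP-based policies for revenue management in systems with reusable resources," *Oper. Res.*, vol. 58, 2010.

[13] G. Gallego, R. Ratliff, and S. Shebalov, "A general attraction model and sales-based linear program for network revenue management under customer choice," *Oper. Res.*, vol. 63, 2015.

[14] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, vol. 45, 1998.

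[15] S. Barman, O. Fawzi, and P. Fermé, "Tight approximation guarantees for concave coverage problems," arXiv:2010.00970, 2020.

[16] N. Nisan, "The communication complexity of approximate set packing and covering," in *Proc. ICALP*, 2002.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy, "Proof verification and the hardness of approximation problems," *J. ACM*, vol. 45, 1998.

[19] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, vol. 27, 1998.

[20] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[21] M. Garey and D. Johnson, *Computers and Intractability*. Freeman, 1979, problem SP4.
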